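# A SHARP THRESHOLD AND A POLYNOMIAL ALGORITHM FOR MURTY'S FUNDAMENTAL PROBLEM WITH GAUSSIAN COLUMNS

Claude

*Autonomous unpublished manuscript*

Murty asked for an efficient way to complete $r$ given columns of an $m\times n$ system $Ax=b$, $x\ge0$, to a feasible basis. The problem is NP-complete. We study it when the other columns are independent standard Gaussian vectors. Let $k=m-r$ and $L=\ln\binom{n-r}{k}$, and let $\omega$ be the solid angle of the cone generated by $b$ and the negatives of the given columns. Assume that this cone is not too thin and that $k$ and $(n-r)/k$ are not too small. Then, with high probability, no completion exists if $\ln(1/\omega)\ge(1+\varepsilon)L$, and a randomized polynomial algorithm finds one if $\ln(1/\omega)\le(1-\varepsilon)L$. If all columns are Gaussian, and $k$ and $\ln((n-r)/k)$ grow faster than $\ln\ln n$, the common threshold for existence and efficient search is $m=L$.

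## 1. Introduction

**1.1.** Let $A$ be an $m\times n$ matrix with columns $A_1,\dots,A_n$, of which the first $r$ are called *special*. Following Murty [17], a feasible basis of

$$Ax=b,\qquad x\ge 0 \tag{1}$$

is a *desired basis* if it includes every special column. Murty asked for an efficient method of finding one. He reduced the travelling salesman problem to this question, so it is NP-complete; see also [11]. He also gave a finite algorithm based on set covering.

An efficient method can therefore be expected only for typical data. The most one can ask is that it succeed throughout the range in which a desired basis is likely to exist. We give such a method for Gaussian data.

**1.2.** Put

$$k=m-r\ge2,\qquad N=n-r,\qquad \Lambda=\ln(N/k),\qquad L=\ln\binom Nk .$$

There are $e^L$ candidates for a desired basis, and $k\Lambda\le L\le k(\Lambda+1)$.

We assume that $b,A_1,\dots,A_r$ are linearly independent, since otherwise linear algebra settles the problem [17, 3.1]. Let $U$ be their span, of dimension $p=r+1$. Let $K\subset U$ be the cone generated by $b,-A_1,\dots,-A_r$, and let $f_1,\dots,f_p\in U$ be the inner unit normals of its facets. The *solid angle* $\omega$ is the standard Gaussian measure of $K$ in $U$. The *width* $\rho$ and an associated parameter $\zeta$ are

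$$\rho=\max_{z\in U,\ |z|=1}\ \min_i f_i\cdot z,\qquad \zeta=\Big(2+\frac1{\rho\sqrt k}\Big)\ln(m+1).$$

Running times count operations on real numbers, including elementary functions and the drawing of uniform and Gaussian random numbers.

**1.3. Theorem.** *For every $\varepsilon\in(0,1/2)$ there are a constant $C_0$ and a randomized algorithm, with running time polynomial in $n$, that have the following property. Let $b,A_1,\dots,A_r$ be arbitrary linearly independent vectors, and let the other columns be independent standard Gaussian vectors. Suppose that*

$$\min(k,\Lambda)\ge C_0\ln\zeta. \tag{2}$$

*(i) If $\ln(1/\omega)\le(1-\varepsilon)k\Lambda$, the algorithm finds a desired basis with probability at least $1-\exp(-(N/k)^{\varepsilon/400})$.*

*(ii) If $\ln(1/\omega)\ge(1+\varepsilon)k\Lambda$, a desired basis exists with probability at most $\exp(-\varepsilon k\Lambda/2)$.*

When $1/(\rho\sqrt k)$ is at most a fixed power of $\ln n$, condition (2) holds as soon as $k\ge C\ln\ln n$ and $N\ge k(\ln n)^C$ for a suitable constant $C$.

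**1.4. Theorem.** *Let all entries of $A$ be independent standard Gaussians, and let $b\ne0$ be nonrandom. Fix $\varepsilon\in(0,1/2)$, and let $n\to\infty$ with $\min(k,\Lambda)/\ln\ln n\to\infty$. With probability tending to one, a randomized polynomial algorithm finds a desired basis if $m\le(1-\varepsilon)L$, and no desired basis exists if $m\ge(1+\varepsilon)L$.*

For example, if $n=m^a$ with $a>1$ fixed, both transitions occur at $k\sim m/((a-1)\ln m)$. Exhaustive search would there examine $e^{(1+o(1))m}$ bases.

The algorithm does not certify nonexistence. The theorems also leave open the case in which $N/k$ stays bounded.

**1.5. Earlier work.** For $r=0$ the problem is linear programming, and Wendel [22] found the probability of feasibility. Chandrasekaran and Vempala [4] located the threshold for integer feasibility of random polytopes within a constant factor, with an algorithm. Configurations in which *every* set of a given size can be completed are studied in [9, 13]. We know of no earlier sharp threshold for prescribed columns in a random system.

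Several of our tools have precedents. Corrections in successive stages were used by Kim and Roche [15]. Selecting Gaussian columns with geometrically decreasing weights attains the rate-distortion bound, where the target is a ball [20]. Steering by an adapted drift appears in [16]. Lemma 3.4 implements Talagrand's proof of his transportation inequality [19] by matching ranks, an idea found in [1]. Lemma 2.3 uses the cavity method for log-concave measures [18] and the random projection argument of [8].

Two further points give Theorem 1.3. First, the choice of columns can follow an online transport *one round late*, at almost no extra cost. This reaches the optimal constant for a general cone. Second, the columns can be chosen so that passing to an exact basic solution hardly changes their weights. This is needed because a basis leaves no spare variables.

## 2. Application to Gaussian systems and other problems

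In this section we prove Theorem 1.3(ii) and derive the consequences of Theorem 1.3(i), whose proof is in Section 3.

**2.1.** We write $D(\cdot\|\cdot)$ for relative entropy, $W_2$ for quadratic Wasserstein distance, and $\Phi$ for the standard normal distribution function. We use two standard facts.

(a) The singular values of an $a\times a'$ standard Gaussian matrix, $a\ge a'$, lie within $\sqrt{a'}+s$ of $\sqrt a$ with probability at least $1-2e^{-s^2/2}$ [7].

(b) A probability measure $\pi$ is *$\kappa$-log-concave* if its density is $e^{-\kappa|x|^2/2}$ times a log-concave function. Its conditionals and marginals have the same property, and its centred one-dimensional marginals are subgaussian with variance parameter $1/\kappa$. Moreover [2, 3, 19],

$$\operatorname{Var}_\pi\varphi\le \kappa^{-1}\,\mathbb E_\pi|\nabla\varphi|^2,\qquad W_2(\pi',\pi)^2\le 2\kappa^{-1}D(\pi'\|\pi).$$

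**2.2. Lemma.** *Let the nonspecial columns be independent standard Gaussians, and let $J$ be a set of $k$ of them. Almost surely $J$ and the special columns form a basis. This basis is feasible if some $x\ge0$ supported on $J$ has $Ax$ in the relative interior of $K$. It is feasible with probability $2^{1-k}\omega$.*

*Proof.* The first assertion is clear. If $Ax=\lambda_0b-\sum_{i\le r}\lambda_iA_i$ with all $\lambda_i>0$, solving for $b$ proves the second.

Conversely, feasibility gives a nonzero $x\ge0$ on $J$ with $Ax\in K$. The projections of the columns of $J$ to $U^\perp$ are $k$ Gaussian vectors in dimension $k-1$. They have one linear dependence up to scale. By symmetry, its coefficients have a common sign with probability $2^{1-k}$. Given these projections and the positive unit dependence $x$, the vector $Ax$ is standard Gaussian in $U$. It lies in $K$ with probability $\omega$, and on the boundary with probability zero. ∎

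The expected number of desired bases is thus at most $e^{k(\Lambda+1)}\omega$. This proves Theorem 1.3(ii), using only $\Lambda\ge2/\varepsilon$.

**2.3.** For an $m\times p$ matrix $S$ of rank $p$, the cone generated by its columns has solid angle

$$\omega(S)=(2\pi)^{-p/2}\det(S^TS)^{1/2}\int_{x\ge0}e^{-|Sx|^2/2}\,dx. \tag{3}$$

Let $\langle\cdot\rangle_S$ denote expectation for the probability density on $x\ge0$ proportional to the integrand. Rescaling $x$ and differentiating gives

$$\langle|Sx|^2\rangle_S=p. \tag{4}$$

Suppose $S$ is standard Gaussian. The nonnegative unit vectors have Gaussian width at most $\sqrt{p/2}$. Gordon's inequality [12] therefore gives, with probability $1-O(e^{-cp})$,

$$|Sx|\ge\tfrac14\sqrt p\,|x|\ \text{ for all }x\ge0,\qquad\text{and hence}\qquad\langle|x|^2\rangle_S\le16. \tag{5}$$

**Lemma.** *Fix $\tau>0$. Let $p\to\infty$ and $m\ge(1+\tau)p$, and let $S$ and $g\in\mathbb R^p$ be independent and standard Gaussian. Then*

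$$\mathbb E_g\big[-\ln\langle\Phi(g\cdot x)\rangle_S\big]=1+O(1-p/m)+o_P(1),$$

*where the implied constant is absolute and $o_P(1)$ tends to zero in probability.*

*Proof.* Call $S$ *good* if (5) holds and its least singular value is at least $\sqrt{c_\tau p}$. For a suitable $c_\tau>0$, this fails with probability exponentially small in $p$. Fix a good $S$ and put

$$\bar x=\langle x\rangle,\qquad q=|\bar x|^2,\qquad v=\langle|x-\bar x|^2\rangle,$$

so that $q+v\le16$. Let $x'$ be an independent copy of $x$. By 2.1(b), the variables $|x-\bar x|^2$ and $|x-x'|^2$ have variance $O_\tau(1/p)$. Their means are $v$ and $2v$. Expanding the square, we get for each real $s$

$$\mathbb E_g\big|\langle e^{is\,g\cdot(x-\bar x)}\rangle-e^{-s^2v/2}\big|^2\to0.$$

Write $g\cdot\bar x=\sqrt q\,\Gamma$ with $\Gamma$ standard normal. The law of $g\cdot x$ given $g$ is thus asymptotically normal with mean $\sqrt q\,\Gamma$ and variance $v$.

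Let $S^+$ be $S$ with the row $g$ appended. This multiplies the density of $x$ by a constant times $e^{-(g\cdot x)^2/2}$. Consequently

$$X:=-\ln\langle\Phi(g\cdot x)\rangle_S=-\ln\Phi\Big(\Gamma\sqrt{\tfrac q{1+v}}\Big)+o_P(1),$$

$$Y:=\langle(g\cdot x)^2\rangle_{S^+}=\frac v{1+v}+\frac{q\,\Gamma^2}{(1+v)^2}+o_P(1).$$

Jensen's inequality gives $0\le X\le C(1+\langle(g\cdot x)^2\rangle_S)$. Also $Y\le\langle(g\cdot x)^2\rangle_S$, because the multiplier decreases with $(g\cdot x)^2$. So $X$ and $Y$ have bounded second moments, and both approximations hold in mean, uniformly over good $S$.

It remains to determine $q/(1+v)$. Put $\psi(S)=v/(1+v)+q/(1+v)^2$. The relative entropy of the measure for $S^+$ with respect to that for $S$ is at most $\langle(g\cdot x)^2\rangle_S/2$. By 2.1(b) their Wasserstein distance is $o_P(1)$. Hence $\psi(S^+)=\psi(S)+o_P(1)$.

Now let $S$ be random, and let $F(S)$ be $p/(m+1)-\psi(S)$ truncated to $[-1,1]$. Define $F(S^+)$ by the same expression with $\psi(S^+)$. It is symmetric in the rows of $S^+$, so (4) gives

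$$\mathbb E[Y F(S^+)]=\frac p{m+1}\,\mathbb E F(S^+).$$

Matrices that are not good contribute $o(1)$, since $Y\le p$. Replace $F(S^+)$ by $F(S)$ and average over $g$. The result is

$$\mathbb E\Big[\Big(\frac p{m+1}-\psi(S)\Big)F(S);\ S\text{ good}\Big]\to0 .$$

Thus $\psi(S)=p/m+o_P(1)$, and

$$\Big|\frac q{1+v}-1\Big|=(1+v)\,|\psi(S)-1|\le17(1-p/m)+o_P(1).$$

The function $s\mapsto\mathbb E[-\ln\Phi(\sqrt s\,\Gamma)]$ is Lipschitz, since $0\le(-\ln\Phi)''\le1$. Its value at $1$ is $1$, since $\Phi(\Gamma)$ is uniform on $(0,1)$. The lemma follows. ∎

**2.4. Theorem.** *If $S$ is an $m\times p$ standard Gaussian matrix, $m\ge p\to\infty$ and $m/p\to1$, then $p^{-1}\ln(1/\omega(S))\to1$ in probability.*

The typical solid angle is therefore exponentially smaller than its mean, which is $2^{-p}$.

*Proof.* Fix a small $\tau>0$, and suppose first that $\tau p\le m-p\le2\tau p$. Let $R_j$ be the lower right $j\times j$ corner of the triangular factor in the QR decomposition of $S$. It is distributed as the triangular factor of an $(m-p+j)\times j$ Gaussian matrix. The row $g_j$ immediately above it is standard Gaussian and independent of it.

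The number $\omega(R_j)$ is the probability that $R_j^{-1}$ maps a standard Gaussian vector to a nonnegative vector. Back substitution gives

$$\omega(R_{j+1})=\omega(R_j)\,\langle\Phi(-g_j\cdot x)\rangle_{R_j}. \tag{6}$$

Let $j_0=\lceil\sqrt p\rceil$. With high probability every $R_j$ with $j\ge j_0$ is good, and $R_{j_0}$ has condition number at most $2$. The latter implies $\omega(R_{j_0})\ge4^{-j_0}$.

For good $R_j$, the logarithm of the last factor in (6) has bounded conditional second moment. The sum of these logarithms therefore differs from the sum of their conditional means by $O_P(\sqrt p)$. Apply Lemma 2.3, whose error terms are bounded on good matrices. We obtain

$$\ln\frac1{\omega(S)}=p+O\Big(\sum_{j\le p}\frac{m-p}{m-p+j}\Big)+o_P(p)=p+O\big(p\tau\ln\tfrac1\tau\big)+o_P(p).$$

Now suppose $m/p\to1$. Form $S'$ by appending a Gaussian matrix $B$ with $\lceil\tau p\rceil$ rows. By (3),

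$$\frac{\omega(S')}{\omega(S)}=\Big(\frac{\det S'^TS'}{\det S^TS}\Big)^{1/2}\big\langle e^{-|Bx|^2/2}\big\rangle_S .$$

By Jensen's inequality and (5), the last factor lies in $[e^{-9\tau p},1]$ with high probability. The determinant of $S^TS$ is a product of independent $\chi^2$ variables, so its logarithm is $\sum_{j\le p}\ln(m-p+j)+o_P(p)$. The corresponding formula holds for $S'$. Hence

$$\ln\frac{\omega(S')}{\omega(S)}=O\big(p\tau\ln\tfrac1\tau\big)+o_P(p).$$

Apply the first part to $S'$ and let $\tau\to0$. ∎

**2.5. Proof of Theorem 1.4.** By invariance under rotation and positive scaling, we may take $b$ to be Gaussian too. Then $K$ has $p$ independent Gaussian generators in $\mathbb R^m$, and $m-p=k-1$. Note that $L\sim k\Lambda$.

If $m\ge(1+\varepsilon)L$, then $m/p\to1$. Theorem 2.4 and the bound following Lemma 2.2 show that, with high probability, there is no desired basis.

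Suppose $m\le(1-\varepsilon)L$. By (6), increasing $m$ with $k$ fixed decreases $\omega$ stochastically. Applying Theorem 2.4 with $\lfloor(1-\varepsilon)L\rfloor$ rows, we get $\ln(1/\omega)\le(1-\varepsilon/2)k\Lambda$ with high probability.

To check (2), let $z$ be the sum of the generators. With high probability $|z|\le2m$. The number $f_i\cdot z$ is the distance from one generator to the span of the others, so its square is $\chi^2_k$. It is at least $\sqrt k/2$ except with probability $e^{-ck}$. We have $p\le k\ln n$, so $pe^{-ck}\to0$. Thus, with high probability,

$$\frac1{\rho\sqrt k}\le\frac{4m}k\le4\ln n .$$

Hence (2) holds, and Theorem 1.3(i) applies with $\varepsilon/2$. ∎

**2.6.** The algorithm also attains Cover's counting bound for sparse solutions of random inequalities.

**Corollary.** *Let $G$ be a $p\times N$ standard Gaussian matrix. Fix $\varepsilon\in(0,1/2)$, and let $N\to\infty$ with $\min(k,\Lambda)/\ln\ln N\to\infty$. The following hold with probability tending to one. If $p\ln2\le(1-\varepsilon)k\Lambda$, a randomized polynomial algorithm finds $x\ge0$ with $Gx>0$ and at most $k$ nonzero entries. If $p\ln2\ge(1+\varepsilon)k\Lambda$, no such $x$ exists, even when negative entries are allowed.*

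*Proof.* For the first part, append $k-1$ Gaussian rows and apply Theorem 1.3(i) with $K$ the orthant in the first $p$ coordinates. Here $\omega=2^{-p}$ and $\rho=p^{-1/2}$.

For the second part, a given support works with probability

$$2^{1-p}\sum_{i<k}\binom{p-1}i\le2^{1-p}(ep/k)^k$$

by [5, 22]. Since $k\ln(ep/k)=o(p)$, a union bound finishes the proof. ∎

**2.7.** Murty reported that his algorithm needed few set covering problems on small examples. On large Gaussian systems without a desired basis, the number is exponential in $k$.

**Proposition.** *Let the nonspecial columns be independent standard Gaussians, and let $N/m\to\infty$. With probability tending to one, the algorithm of [17, Section 3] cannot conclude nonexistence before examining $(2-o(1))^k/m$ bases, whatever choices it makes.*

*Proof.* By the Vapnik–Chervonenkis inequality [21], with high probability each closed half-space through the origin contains at most $(1/2+o(1))N$ nonspecial columns.

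Each basis adds at most $m$ sets to the covering problem, all of the form $\{j:y\cdot A_j>0\}$ with $y\ne0$. The sets that arise from linear dependence almost surely do not occur. Each added set is therefore missed by at most a fraction $(1/2+o(1))^k$ of the candidates. The algorithm concludes nonexistence only when every candidate misses some set. ∎

## 3. Algorithm for finding a desired basis

**3.1.** Assume the hypotheses of Theorem 1.3(i). Put

$$\delta=\frac\varepsilon{100},\qquad T+1=\lfloor\delta^6\min(k,\Lambda)\rfloor,\qquad \ell=\Big\lfloor\frac{\delta^4k}{T+1}\Big\rfloor,$$

$$h=(1-50\delta)k\Lambda,\qquad R^2=2(1-\delta)^2\Lambda .$$

Choose positive numbers $\sigma_1,\dots,\sigma_{T+1}$ with $\sigma_{t+1}=(1-\delta)\sigma_t$ and $\sum_{t\le T}\sigma_t^2=1$. Put

$$\alpha_t=\sqrt{1-\delta}\,\sigma_t,\qquad\beta_t=\sqrt\delta\,\sigma_t,\qquad\eta=\sigma_{T+1},\qquad\mu=\sqrt\eta .$$

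In this section $C$ and $c$ are positive constants that depend only on $\varepsilon$. The constant $C_0$ is chosen last. By (2), we may assume that $k$, $\Lambda$ and $T$ exceed any given such constant, and that

$$\sqrt\delta/n\le\eta\le e^{-\delta T}\le\zeta^{-4}. \tag{7}$$

Write $A=G+H$, where $G$ and $H$ are the projections of $A$ to $U$ and $U^\perp$. By Lemma 2.2, it suffices to find $x\ge0$, supported on at most $k$ nonspecial columns, such that

$$Hx=0,\qquad f_i\cdot Gx>0\quad(i=1,\dots,p). \tag{8}$$

**3.2. Lemma.** *Let $a\in\mathbb R^m$, and let $u$ be a unit vector with $a=|a|u$. By inspecting fresh standard Gaussian columns, one can select a Gaussian column with mean $a$ and covariance $I-(1-\delta)uu^T$. If $|a|\le R$, the expected number inspected is at most $\delta^{-1/2}e^{(1-\delta)\Lambda}$.*

*Proof.* At a point whose component along $u$ is $s$, the ratio of the two densities is

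$$\delta^{-1/2}\exp\Big(\frac{s^2}2-\frac{(s-|a|)^2}{2\delta}\Big).$$

Its maximum is $\delta^{-1/2}\exp\big(|a|^2/(2(1-\delta))\big)$. Use rejection sampling. ∎

We call this a *request with mean $a$*. Every request will be made either in $U$ or in $U^\perp$. If $a=0$, we take for $u$ a fixed unit vector of that subspace.

**3.3.** Let $\gamma$ be standard Gaussian measure on sequences $y=(y_1,\dots,y_T)$ of vectors in $U$. Put

$$Z=\sum_{t\le T}\sigma_ty_t,\qquad \Psi(z)=\frac h{\delta\mu^2}\sum_{i=1}^p(2\mu-f_i\cdot z)_+^2 .$$

Let $\nu$ be the probability measure proportional to $e^{-\Psi(Z)}\gamma$. It is 1-log-concave.

**Lemma.** *We have $D(\nu\|\gamma)\le h$. Under $\nu$, each $y_t-\sigma_tZ$ is centred Gaussian with covariance at most $I$, and with probability at least $1-\delta$,*

$$f_i\cdot Z\ge\mu\qquad(i=1,\dots,p). \tag{9}$$

*Proof.* By (7), $\mu\le\rho\sqrt k$. So there is $z_0\in U$ with $|z_0|\le2\sqrt k$ and $f_i\cdot z_0\ge2\mu$ for all $i$. The function $\Psi$ vanishes on $K+z_0$.

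Let $\bar z$ be the mean of a standard Gaussian vector conditioned to lie in $K$. Jensen's inequality, applied to $e^{\bar z\cdot z}$, gives $|\bar z|^2\le2\ln(1/\omega)$. A second application shows that $K+z_0$ has Gaussian measure at least

$$\omega\,e^{-z_0\cdot\bar z-|z_0|^2/2}\ge\exp\Big(-\big(\sqrt{\ln(1/\omega)}+\sqrt{2k}\,\big)^2\Big)\ge e^{-h}.$$

Under $\gamma$ the vector $Z$ is standard Gaussian. Hence

$$D(\nu\|\gamma)+\mathbb E_\nu\Psi(Z)=-\ln\mathbb E_\gamma e^{-\Psi(Z)}\le h .$$

Both terms on the left are nonnegative. Failure of (9) implies $\Psi(Z)>h/\delta$, so Markov's inequality bounds its probability by $\delta$.

Finally, $y_t-\sigma_tZ$ is independent of $Z$ under $\gamma$. Its law is therefore the same under $\nu$. ∎

**3.4. Lemma.** *There is a randomized procedure, the* guide, *that reads independent standard Gaussian vectors $\xi_1,\dots,\xi_T\in U$ and returns $y_t$ before reading $\xi_{t+1}$. The output has law $\nu$, and*

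$$\Big(\sum_t\mathbb E|y_t-\xi_t|^2\Big)^{1/2}\le\sqrt{2h}+1 .$$

*The guide can be simulated in polynomial time with total variation error at most $\delta$.*

*Proof.* Fix an orthonormal basis of $U$ and process the $pT$ scalar coordinates in order. Let $\pi$ be the conditional law under $\nu$ of the next output coordinate, given the earlier outputs.

Adjoin $M-1$ independent standard normal numbers to the current input coordinate, and find its rank among these $M$ numbers. Draw $M$ independent samples from $\pi$ and return the one of the same rank. The rank is uniform and independent of these samples, so the output has law $\pi$.

The mean square distance between input and output is the expected value of $W_2^2$ between the two empirical measures. For a law on the line with bounded fifth central moment, the empirical measure of $M$ samples has expected squared distance $O(M^{-1/2})$ from the law [10, Theorem 1]. By 2.1(b), the conditional root mean square distance between input and output is thus at most

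$$\sqrt{2D\big(\pi\,\|\,\mathcal N(0,1)\big)}+CM^{-1/4}.$$

By the chain rule, the expectations of these relative entropies sum to $D(\nu\|\gamma)$. Minkowski's inequality gives the stated bound with $M=C(pT)^2$.

To sample $\pi$, sample all the remaining coordinates and keep the first. The negative logarithm of their density is 1-strongly convex. Its gradient is explicit and has Lipschitz constant at most $1+2ph/(\delta\mu^2)$, which is polynomial in $n$ by (7). Such a density can be sampled within total variation error $\theta$ in time polynomial in the dimension, this constant and $1/\theta$ [6]. Take $\theta$ to be $\delta$ divided by the total number of samples. ∎

**3.5. Selection of columns.** We describe one *trial*. Set aside a set $P$ of $\lceil k/\delta^4\rceil$ fresh columns, and put $d_0=e_0=0$. The vector $d_t\in U$ will measure how far we lag behind the guide. The vector $e_t\in U^\perp$ will be the error in $Hx=0$. For $t=1,\dots,T+1$, do the following.

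(i) Put $k_t=1+\lfloor|d_{t-1}|^2/(\alpha_tR)^2\rfloor$. Make $k_t$ requests in $U$ with mean $d_{t-1}/(\alpha_t\sqrt{k_t})$, and let $u_t$ be the unit vector used. Call the selected set $I_t$, and give each member weight $\alpha_t/\sqrt{k_t}$.

(ii) Make $\ell$ requests in $U^\perp$ with mean $-e_{t-1}/(\beta_t\sqrt\ell)$. Call the selected set $J_t$, and give each member weight $\beta_t/\sqrt\ell$.

(iii) Let $w^t$ be the vector of weights on $I_t\cup J_t$, so that $|w^t|=\sigma_t$. Put $e_t=e_{t-1}+Hw^t$.

(iv) If $t\le T$, draw an independent centred Gaussian multiple $\vartheta_t$ of $u_t$ with variance $(1-\delta)\alpha_t^2$. Give the guide the vector

$$\xi_t=(Gw^t-d_{t-1}+\vartheta_t)/\sigma_t .$$

Receive $y_t$, and put $d_t=d_{t-1}+\sigma_ty_t-Gw^t$.

Given the past, $Gw^t$ is Gaussian with mean $d_{t-1}$ and covariance $\sigma_t^2I-(1-\delta)\alpha_t^2u_tu_t^T$. So $\xi_t$ is standard Gaussian and independent of the past, as the guide requires. With $w=\sum_{t\le T+1}w^t$, the definitions give

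$$d_t=\sigma_t(y_t-\xi_t)+\vartheta_t,\qquad Gw=Z+(Gw^{T+1}-d_T). \tag{10}$$

**3.6. Passage to a basic solution.** Let $Q$ be the set of selected columns. Put

$$c_t(x)=\frac1{\beta_t\sqrt\ell}\sum_{j\in J_t}x_j ,$$

so that $c_t(w)=1$. For $x$ supported on $Q$ and $x'$ supported on $P$, consider

$$Hx+Hx'=0,\qquad c_1(x)=1,\qquad x,x'\ge0. \tag{11}$$

Find a solution with $x=w$ and $\|x'\|_1\le5|Hw|$. Then move to a basic feasible solution $(x,x')$ of (11) without increasing $\|x'\|_1$, by the usual sequence of Gaussian eliminations. Both steps use deterministic rules that look only at $w$ and the data of (11).

System (11) has $k$ equations, so $x+x'$ has at most $k$ nonzero entries. The trial succeeds if $x+x'$ satisfies (8).

In 3.7–3.10 we analyse an ideal trial, which has an exact guide and an unlimited supply of columns.

**3.7. Lemma.** *With probability at least $30\delta$, we have $|Q|\le(1-9\delta)k$.*

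*Proof.* By (10) and Lemma 3.4,

$$\sum_{t\le T}\frac{\mathbb E|d_t|^2}{\sigma_t^2}\le(\sqrt{2h}+1+\sqrt T)^2\le2(1-49\delta)k\Lambda .$$

Since $(\alpha_{t+1}R)^2=2(1-\delta)^5\sigma_t^2\Lambda$, it follows that

$$\mathbb E\sum_tk_t\le T+1+\frac{1-49\delta}{(1-\delta)^5}\,k\le(1-40\delta)k .$$

By Markov's inequality, $\sum_tk_t\le(1-10\delta)k$ with probability at least $30\delta$. The sets $J_t$ add at most $\delta^4k$ columns. ∎

**3.8.** For $j\in Q$, subtract from $H_j$ its conditional mean at the time of the request. Let $\Xi$ be the matrix of these centred columns. The means in step (ii) cancel $e_{t-1}$ exactly, so $e_t=\Xi w^t$. Consequently $Hw=\Xi w^{T+1}$, and every $x$ supported on $Q$ satisfies

$$Hx=\Xi\Big(x-\sum_{t\le T}c_{t+1}(x)\,w^t\Big). \tag{12}$$

**Lemma.** *Given the event of Lemma 3.7, with probability at least $1-\delta$ all singular values of $\Xi$ lie in $[2\delta\sqrt k,\,4\sqrt k]$. In that case every request has a mean of length at most $R$.*

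*Proof.* The numbers $k_t$, the components of the selected columns in $U$, the vectors $\vartheta_t$ and the guide all evolve without reference to $U^\perp$. Condition on them.

We can then generate $\Xi$, column by column, from a standard Gaussian $(k-1)\times|Q|$ matrix $\Xi_0$. Columns in $I_t$ are unchanged. In a column of $J_t$, the component along one previously determined direction is multiplied by $\sqrt\delta$.

The expected squared Frobenius norm of $\Xi-\Xi_0$ is at most $(T+1)\ell\le\delta^4k$. So $\|\Xi-\Xi_0\|\le\delta\sqrt k$ except with probability $\delta^2$. By 2.1(a), the singular values of $\Xi_0$ lie in $[3\delta\sqrt k,\,3\sqrt k]$ except with probability $2e^{-ck}$. This proves the first assertion.

The means in step (i) have length at most $R$ by the choice of $k_t$. Those in step (ii) have squared length at most

$$\frac{16k}{\delta(1-\delta)^2\ell}\le33\delta\Lambda\le R^2 .\qquad∎$$

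**3.9. Lemma.** *Given the events of Lemmas 3.7 and 3.8, with probability at least $1-\delta$ step 3.6 can be carried out in polynomial time and gives*

$$|x'|\le C\eta,\qquad|x-w|\le C\sqrt T\,\eta. \tag{13}$$

*Proof.* The submatrix $H_P$ is standard Gaussian and independent of the selection. With probability at least $1-\delta$ it has the following three properties.

First, $\|H_P\|\le C\sqrt k$, by 2.1(a).

Second, the convex hull of its columns contains the ball of radius $1/4$ about the origin in $U^\perp$. Indeed, symmetrization and contraction [21] give

$$\mathbb E\sup_{u\in U^\perp,\ |u|\le1}\Big(\frac{|u|}{\sqrt{2\pi}}-\frac1{|P|}\sum_{j\in P}(H_j\cdot u)_+\Big)\le2\sqrt{k/|P|}\le2\delta^2 .$$

The supremum is at most $1/10$ except with probability $20\delta^2$. In that case $\max_jH_j\cdot u\ge1/4$ for every unit vector $u\in U^\perp$.

Third, if $z$ is supported on $P$ and $Hz$ lies in the span of the columns of $H_Q$, then

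$$|z|\le C\|z\|_1/\sqrt k. \tag{14}$$

These vectors form a uniformly random subspace of $\mathbb R^P$, of codimension at least $8\delta k\ge c|P|$. Kashin's theorem [14] gives (14) on such a subspace with probability at least $1-e^{-ck}$.

Let $\theta=c|Hw|/k$, where $c$ is small enough that $\theta|H\mathbf 1_P|\le|Hw|/8$ and $\theta|P|\le|Hw|/4$. By the second property, $-Hw-\theta H\mathbf 1_P$ is a nonnegative combination of the columns of $H_P$, with total weight at most $4.5|Hw|$. Add $\theta\mathbf 1_P$ to its coefficients. This shows that the polytope

$$\{z\in\mathbb R^P:\ Hz=-Hw,\ z\ge0,\ \|z\|_1\le5|Hw|\}$$

contains a ball of radius $\theta$ in the affine space $Hz=-Hw$. The ratio of its outer and inner radii is at most $Ck$, so the ellipsoid method finds a point in it with polynomially many operations.

The basic solution then has $\|x'\|_1\le5|Hw|\le20\eta\sqrt k$. By (11) and (14), $|x'|\le C\eta$. Hence $|Hx|=|Hx'|\le C\eta\sqrt k$.

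Put $v=x-\sum_{t\le T}c_{t+1}(x)w^t$. Equation (12) and Lemma 3.8 give $|v|\le C\eta$. For $t\le T$,

$$|c_t(x)-c_{t+1}(x)|=|c_t(v)|\le|v|/\beta_t .$$

Since $c_1(x)=1$, summing a geometric series gives $|c_{t+1}(x)-1|\le C\eta/\sigma_t$. Finally,

$$x-w=v+\sum_{t\le T}(c_{t+1}(x)-1)\,w^t-w^{T+1}.$$

The vectors $w^t$ have disjoint supports and lengths $\sigma_t$, so (13) follows. ∎

**3.10. Lemma.** *Outside an event of probability at most $\delta$, conditions (9) and (13) imply that $f_i\cdot G(x+x')>0$ for every $i$.*

*Proof.* Call the sets $I_t$ and $J_t$ *blocks*. For a block $B$, put $s_B=|B|^{-1/2}\sum_{j\in B}G_j$. With $\Delta=x-w$, write

$$G(x+x')=Gw+\sum_B\Big(|B|^{-1/2}\sum_{j\in B}\Delta_j\Big)s_B+E, \tag{15}$$

where

$$E=\sum_B\sum_{j\in B}\Delta_j\big(G_j-|B|^{-1/2}s_B\big)+Gx' .$$

Once a block has been selected, the computation of $x$ and $x'$ uses its components in $U$ only through $s_B$. Independent, identically distributed Gaussian vectors have a sum that is independent of their deviations from their average. Also, the computation never looks at $G_P$.

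Condition on the block sizes, the $s_B$, the $\vartheta_t$, the guide's random choices, and $H_{Q\cup P}$. This fixes $x$ and $x'$, and makes $f_i\cdot E$ centred Gaussian with variance at most $|\Delta|^2+|x'|^2$.

Now consider the vectors

$$\xi_t,\quad\frac{\vartheta_t}{\sigma_t},\quad y_t-\sigma_tZ,\quad s_{J_t},\quad s_{I_t}-\frac{d_{t-1}}{\alpha_t},\quad\frac E{(|\Delta|^2+|x'|^2)^{1/2}},$$

where the last is taken to be zero if it is undefined. The inner product of each with $f_i$ is a mixture of centred Gaussians of variance at most $1$. There are at most $6p(T+1)$ such products. Except with probability $\delta$, all have absolute value at most

$$\lambda=\sqrt{2\ln(12p(T+1)/\delta)} .$$

Assume this, together with (9) and (13). The two identities in (10) give

$$|f_i\cdot s_B|\le C(f_i\cdot Z+\lambda)\quad\text{for every block }B,\qquad f_i\cdot Gw\ge f_i\cdot Z-2\eta\lambda .$$

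The absolute values of the coefficients of the $s_B$ in (15) sum to at most $\sqrt{2T+2}\,|\Delta|\le CT\eta$. Also $|f_i\cdot E|\le C\sqrt T\eta\lambda$. Therefore

$$f_i\cdot G(x+x')\ge(1-CT\eta)\,f_i\cdot Z-CT\eta\lambda\ge\mu\big(\tfrac12-CT\lambda\sqrt\eta\big).$$

By (7), $\eta^{1/4}\sqrt{\ln(m+1)}\le1$. Hence $T\lambda\sqrt\eta\le CT^2e^{-\delta T/4}$, and the right side is positive once $C_0$ is large enough. ∎

**3.11. Proof of Theorem 1.3(i).** By Lemmas 3.3 and 3.7–3.10, all the events above hold together with probability at least $30\delta-4\delta$. The ideal trial then succeeds. It makes at most $k$ requests, each with a mean of length at most $R$.

Divide the nonspecial columns as equally as possible into $\lfloor e^{\delta\Lambda/2}\rfloor$ groups, and run one trial on each. Abandon a trial if it exhausts its group or exceeds a polynomial time limit large enough for the steps above.

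After $P$ has been set aside, a group has at least $\frac12ke^{(1-\delta/2)\Lambda}$ columns. By Lemma 3.2, the first $k$ requests whose means have length at most $R$ inspect at most $\delta^{-1/2}ke^{(1-\delta)\Lambda}$ columns in expectation. They exhaust the group with probability at most $\delta$. Simulating the guide costs a further $\delta$.

Each trial therefore succeeds with probability at least $24\delta$, and the trials are independent. They all fail with probability at most

$$\exp\big(-24\delta\lfloor e^{\delta\Lambda/2}\rfloor\big)\le\exp\big(-(N/k)^{\varepsilon/400}\big).$$

A successful trial gives a desired basis by Lemma 2.2. ∎
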